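\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\hf}{\widehat f}

\begin{document}

\begin{center}
{\bf\Large Minimax operator norm rates for\\[2mm]
spectral clustering on level sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Spectral clustering on a level set discards the observations
of low estimated density and studies a random walk of scale $h$ on the
others. For fixed $h$, Pelletier and Pudlo proved that the transition
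operator converges in operator norm on continuously differentiable
functions, without a rate. We find the exact order of the worst-case
error, jointly in $n$ and $h$, in every dimension $d$ and for every
smoothness $s\ge2$ of the density. We also find the minimax rate over
all estimators, for every $h\in(0,1]$, with no logarithmic gap. For
fixed $h$, the rate of the algorithm is $n^{-s/(2s+1)}+n^{-1/d}$, and
the minimax rate is $n^{-s/(2s+1)}+n^{-(s+1)/(2s+d)}$. Thus the
algorithm is optimal if and only if $d\le2$. In higher dimension, the
minimax rate is attained by a multiscale correction along the boundary
of the estimated level set.
\end{abstract}

\section{Introduction}

Clustering looks for groups in unlabeled data. When the data are drawn
from a density $f$ on $\R^d$, \citet{hartigan} proposed to take as
groups the connected components of the level set
\[
\cL(t)=\{x\in\R^d: f(x)\ge t\}.
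\]
Spectral methods instead read the groups off the eigenvectors of a
graph Laplacian. \citet{pp} combined the two approaches: they keep the
observations at which a density estimate is at least $t$, and apply
spectral clustering to them. Their main theorem states that, at a
fixed scale $h$, the empirical transition operator converges almost
surely to a limit $Q_h$, in operator norm on the $C^1$ functions on
$\cL(t)$. \citet{hofmeyr} later proved that a related algorithm
recovers the components when the scale tends to zero. Neither work
gives a rate for the operator.

Much more is known when no observation is discarded. Following the
consistency theorem of \citet{vlbb}, \citet{rbd} obtained the rate
$n^{-1/2}$ for a fixed smooth kernel, on a Sobolev space of high order.
For small $h$, bounds on eigenvalues and eigenvectors are given by
\citet{cgl}, \citet{glv} and \citet{divol}. In these works the sample
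comes from the very measure that defines the limit operator. Here that
measure has a boundary which must be located by density estimation,
and we shall see that this makes the rate $n^{-1/2}$ impossible.

Two further lines of work are close to ours. \citet{cg} showed that
$n^{-s/(2s+1)}$ is a minimax lower bound for a single integral over the
level set of a function of smoothness $s$. In regression, and given
enough smoothness, they attain it by plug-in and debiased estimators;
see also \citet{qiao} for surface integrals with $s\ge d+1$. The
expansion of such an integral into a surface term, and debiasing on a
split sample, are ideas that we take from this literature. On the other
hand, the exponents $1/d$ and $(s+1)/(2s+d)$ are those of the empirical
measure \citep{dudley} and of the best estimator of a smooth density
\citep{nwb} in Wasserstein distance, for $d\ge3$. Our dyadic
decomposition of Lipschitz functions is the one customary in that
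subject.

The present paper determines the rate of the algorithm of \citet{pp}
and the minimax rate for estimating $Q_h$, as functions of both $n$ and
$h$. We ask no more smoothness than they do, whatever the dimension.
The difficulty is that an operator norm involves all test functions at
once, and that the best bandwidth for locating the boundary depends on
the scale at which the test function oscillates. Our optimal estimator
therefore uses one bandwidth for each scale.

Section~\ref{sec:setting} describes the model and the estimators, and
Section~\ref{sec:main} states the results. Upper bounds are proved in
Section~\ref{sec:upper}, lower bounds in Section~\ref{sec:lower}, and
almost sure convergence in Section~\ref{sec:as}. Appendix~A treats the
geometry of level sets, and Appendix~B recalls two standard
inequalities.

\section{The algorithm and its correction}\label{sec:setting}

\subsection{Setting and assumptions}

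Let $X_1,X_2,\dots$ be independent with law $\mu$ and density $f$, and
let $\Pn$ be the empirical measure of the first $n$ of them. We write
$m(\psi)=\int\psi\,dm$, and identify a function with the measure of
which it is the density. The closed unit ball is $B$, and
$B(x,r)=x+rB$. Fix $t>0$, $s\ge2$ and $M\ge1\vee(2/t)$. Put
$\cL=\cL(t)$ and $S=\{f=t\}$.

\begin{quote}
\textbf{Assumption 1.} \textit{(i)} The partial derivatives of $f$ of
orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, and those of the
last order are H\"older with exponent $s+1-\lceil s\rceil$ and constant
$M$; \textit{(ii)} $S\neq\emptyset$, and $|\nabla f|\ge1/M$ on
$\{|f-t|\le1/M\}$.

\textbf{Assumption 2.} The similarity function $k:\R^d\to\R_+$ is even
and $C^2$, vanishes outside $B$, and is positive on $B/2$.
\end{quote}

Let $\cF$ be the class of densities satisfying Assumption~1. Every
density considered by \citet{pp} belongs to $\cF$ for $s=2$ and some
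$M$. We fix a $C^\infty$ kernel $K$, supported in $B$, with integral
one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$, and we
put $K_b=b^{-d}K(\cdot/b)$. Throughout, $0<h\le1$ and $n\ge n_0$. The
positive constants $c,C,n_0$ depend only on $d,s,t,M,k,K$ and may
change from line to line; $\asymp$ means equality up to such constants.

\subsection{Algorithm and associated operators}

Put $k_x(y)=k((y-x)/h)$. To a finite signed measure $m$ we attach the
operator
\[
Q_h[m]g(x)=\frac{m(k_xg)}{m(k_x)},
\]
with value $0$ where the denominator vanishes. Given a density estimate
$\hf$, let
\[
\cL_n=\{\hf\ge t\},\qquad \nu_n=\one_{\cL_n}\Pn,\qquad \nu=f\one_{\cL},
\qquad Q_{n,h}=Q_h[\nu_n],\qquad Q_h=Q_h[\nu].
\]
These are the empirical and limit operators of \citet{pp}. Evaluated at
the retained observations, $Q_{n,h}$ is the Markov matrix whose leading
eigenvectors their algorithm uses.

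Let $W(A)$ be the space of $C^1$ functions on $A$ with finite norm
$\|g\|_{W(A)}=\sup_A|g|+\sup_A|\nabla g|$. We use real functions;
complex ones only change the constants. An \emph{estimator} $T$ is a
measurable rule, not necessarily linear, which from the sample and
$g\in W(\R^d)$ produces a function $Tg$ on $\R^d$. Its error and its
risk are
\[
\|T-Q_h\|_f=\sup_{\|g\|_{W(\R^d)}\le1}\|Tg-Q_hg\|_{W(\cL)},\qquad
R(T,f)=\E_f\big[1\wedge\|T-Q_h\|_f\big].
\]
The error is infinite if some $Tg$ is not $C^1$ on $\cL$.

\begin{rem}\label{rem:conj}
To work on $W(\cL)$, \citet{pp} take numbers $\varepsilon_n\to0$ which
eventually dominate $\|\hf-f\|_\infty$, and diffeomorphisms
$\varphi_n:\cL\to\cL(t-\varepsilon_n)$ with
\begin{equation}\label{eq:phi}
\sup_{x\in\cL}|\varphi_n(x)-x|=O(\varepsilon_n),\qquad
\sup_{x\in\cL}\|D\varphi_n(x)-I\|\to0 .
\end{equation}
They then study
$\widehat Q_{n,h}g=[Q_{n,h}(g\circ\varphi_n^{-1})]\circ\varphi_n$.
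Since $\varphi_n$ depends on $f$, this is not an estimator, and we state
rates for $Q_{n,h}$ itself. Proposition~\ref{pro:as} treats both
operators.
\end{rem}

\subsection{The corrected operator}\label{sub:corr}

The following quantities are used throughout:
\[
\alpha=n^{-\frac1{2s+d}},\qquad
\beta=\Big(\frac{\log n}n\Big)^{\frac1{2s+d}},\qquad \bar h=h\vee\beta,
\]
\[
\lambda=1+(d-1)\log\frac1{\bar h},\qquad
\rho=\Big(\frac{\lambda}{n\bar h^{d-1}}\Big)^{\frac s{2s+1}} .
\]
Directly from the definitions,
\begin{equation}\label{eq:rho}
n^{-s/(2s+1)}\le\rho\le C\beta^s,\qquad\text{and}\qquad
\rho\asymp\beta^s\ \text{ if $d\ge2$ and $h\le\beta$.}
\end{equation}
Let $a_0$ be the power of two in $[h,2h)$, and $a_j=2^{-j}a_0$. A
\emph{$j$-cube} is a half-open dyadic cube of side $a_j$. For a function
$\psi$, let $\psi_j$ be equal on each $j$-cube to the average of $\psi$
over that cube, and let $\psi_{-1}=0$. For a $C^1$ function $u$ with
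regular value $t$, put
\[
\cL_u=\{u\ge t\},\qquad S_u=\{u=t\},\qquad
\tau_u=t\,|\nabla u|^{-1}\sigma_u,
\]
where $\sigma_u$ is the surface measure of $S_u$.

Suppose that $d\ge2$ and $h>\beta$. Split the sample into two halves,
with empirical measures $\Pn'$ and $\Pn''$, and let
$\hf=K_\alpha*\Pn'$. Define
\[
b_j=\rho^{1/s}\vee(na_j^{d-1})^{-\frac1{2s+1}},\qquad
\Gamma_j=\one_{\cL_n}(\Pn''-\hf)+(K_{b_j}*\Pn''-\hf)\,\tau_{\hf}.
\]
The first part of $\Gamma_j$ corrects the density inside the level set,
and the second corrects the position of its boundary. We apply this
correction to the part of the test function of scale $a_j$:
\begin{equation}\label{eq:nustar}
\nu_n^*(\psi)=\int_{\cL_n}\psi\hf+
\sum_{j\ge0:\ a_j\ge\alpha}\Gamma_j(\psi_j-\psi_{j-1}).
\end{equation}
This defines a finite signed measure; we set $\nu_n^*=0$ if $t$ is not a
regular value of $\hf$.

The other cases need no correction. If $d\ge2$ and $h\le\beta$, let
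$\nu_n^*=\hf\one_{\cL_n}$ with $\hf=K_\beta*\Pn$. If $d=1$, let
$\nu_n^*=\nu_n$ with $\hf$ as in Theorem~\ref{theo:alg} below. In all
cases, the \emph{corrected operator} is $Q_{n,h}^*=Q_h[\nu_n^*]$.

\section{Main results}\label{sec:main}

In the lower bounds, $M$ is assumed to exceed a constant $M_0(d,s,t)$.
The first theorem gives the exact rate of the algorithm.

\begin{theo}[Rate of the algorithm]\label{theo:alg}
Let Assumption~2 hold, and let $nh^d\ge\log^3n$. If $\hf=K_b*\Pn$ with
$b=(\rho+n^{-1/d})^{1/s}$, then
\[
\sup_{f\in\cF}R(Q_{n,h},f)\asymp1\wedge\frac{\rho+n^{-1/d}}{h}.
\]
The lower bound holds for every estimator $T$ such that $Tg$ depends on
$g$ only through $g(X_1),\dots,g(X_n)$.
\end{theo}

Here the same sample serves to estimate the density and to build the
graph, as in the original algorithm. By the last sentence of the
theorem, no other density estimate and no reweighting of the graph can
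do better. The second theorem removes the restriction on $T$.

\begin{theo}[Minimax rate]\label{theo:minimax}
Let Assumption~2 hold. For all $h\in(0,1]$,
\[
\inf_T\sup_{f\in\cF}R(T,f)\asymp\sup_{f\in\cF}R(Q^*_{n,h},f)\asymp
1\wedge\frac1h\Big(\rho+\frac{n^{-(s+1)/(2s+d)}}{\bar h}\Big).
\]
\end{theo}

The upper bounds are proved in Paragraphs~\ref{sub:alg}
and~\ref{sub:minimax}. Both reduce the operator norm to a local dual
Lipschitz norm on measures (Lemma~\ref{lem:transfer}), and then replace
the error on the level set by a measure on its boundary
(Lemma~\ref{lem:lin}).

For fixed $h$, the two rates are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
 & d\le2 & d=3 & d\ge4\\ \hline
\text{algorithm} & n^{-s/(2s+1)} & n^{-1/3} & n^{-1/d}\\
\text{minimax} & n^{-s/(2s+1)} & n^{-s/(2s+1)} & n^{-(s+1)/(2s+d)}
\end{array}
\]
For $s=2$, the minimax rate is thus $n^{-2/5}$ up to dimension three and
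$n^{-3/(d+4)}$ beyond. The algorithm is optimal for $d\le2$ and loses a
power of $n$ for $d\ge3$. Theorem~\ref{theo:minimax} also identifies the
smallest usable scale: for $d\ge2$, the minimax risk tends to zero if
and only if $h\,(n/\log n)^{s/(2s+d)}\to\infty$.

The same reduction extends Theorem~3.1 of the arXiv version of
\citet{pp} to shrinking scales, for an arbitrary density estimate. Their
theorem is the case of constant $h_n$ below. Their condition on the
gradient of $\hf$ is not needed.

\begin{pro}\label{pro:as}
Let Assumptions 1 and 2 hold. Let $h_n\le1$ and $\varepsilon_n$ satisfy
$nh_n^d/\log n\to\infty$ and $\varepsilon_n/h_n\to0$. Suppose that,
almost surely, $\|\hf-f\|_\infty\le\varepsilon_n$ for all large $n$.
Then $\|Q_{n,h_n}-Q_{h_n}\|_f\to0$ almost surely. Under \eqref{eq:phi},
$\widehat Q_{n,h_n}-Q_{h_n}$ also tends to zero almost surely in
operator norm on $W(\cL)$.
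\end{pro}

\begin{rem}
Fix $f$ and $h$, and let $A=\cL(t-\gamma)$ for a small fixed $\gamma>0$.
Functions in $W(A)$ are Lipschitz, by Lemma~\ref{lem:geo} at level
$t-\gamma$, and $\cL_n\subset A$ with probability tending to one. So
Lemma~\ref{lem:transfer} and Paragraph~\ref{sub:alg} show that
$Q_{n,h}-Q_h$ is $O_P(n^{-s/(2s+1)}+n^{-1/d})$ as an operator from $W(A)$
to itself. By the resolvent identity, the spectral projection of each
isolated eigenvalue is approximated at least at this rate.
\end{rem}

Some questions are not settled here. Our bandwidths depend on $s$, and
we do not study adaptation or the range $1<s<2$. The level $t$ is fixed
and positive. Finally, the lower bounds concern the whole operator, and
individual eigenvectors may converge faster.

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Preliminaries}

Let $\Psi_h$ be the set of $1$-Lipschitz functions that vanish outside
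some ball of radius $h$. They are bounded by $h$. For a signed measure
$m$, put
\[
\|m\|_h=h^{-d}\sup_{\psi\in\Psi_h}|m(\psi)|.
\]
Each $\psi\in\Psi_h$ is supported in at most $3^d$ $0$-cubes, and
$|\psi_j-\psi_{j-1}|+|\psi-\psi_j|\le Ca_j$ for $j\ge0$.

A function $u$ is called \emph{admissible} if $\|u-f\|_{W(\R^d)}\le\eta$,
where $\eta$ is the constant of Lemma~\ref{lem:geo}. We use the covering
and volume bounds of that lemma freely. They give, for admissible $u$,
\begin{equation}\label{eq:crude}
\|f(\one_{\cL_u}-\one_\cL)\|_h\le C\|u-f\|_\infty .
\end{equation}
Also, if $b\le1$ and $|\theta|\le\one_A$, the function
$I_b\theta(y)=\int\theta(z)K_b(z-y)\tau_u(dz)$ satisfies
\begin{equation}\label{eq:var}
\|I_b\theta\|_\infty\le C/b,\qquad
\mu(|I_b\theta|^2)\le M\|I_b\theta\|_\infty\|I_b\theta\|_{L^1}
\le C\tau_u(A)/b .
\end{equation}

\begin{lem}\label{lem:transfer}
Let $U=\cL+(h/4)B$. If $\|m-\nu\|_h\le ch$, then every $1$-Lipschitz
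function $g$ on $\R^d$ satisfies
$\|Q_h[m]g-Q_hg\|_{W(U)}\le C\|m-\nu\|_h/h$. Hence, for every $m$,
\[
1\wedge\|Q_h[m]-Q_h\|_f\le C\|m-\nu\|_h/h .
\]
\end{lem}

\begin{proof}
Fix $x\in U$. Put $G=g-g(x)$ and $k_x'=\nabla_xk_x$. The functions
$hk_x$, $h^2k_x'$, $k_xG$ and $hk_x'G$ belong, componentwise, to
$C\Psi_h$. So each of
\[
A_1=\frac{m(k_x)}{h^d},\quad A_2=\frac{m(k_x')}{h^{d-1}},\quad
A_3=\frac{m(k_xG)}{h^{d+1}},\quad A_4=\frac{m(k_x'G)}{h^d}
\]
differs from its value at $m=\nu$ by at most $C\|m-\nu\|_h/h$. At
$m=\nu$ all four are bounded by $C$. Moreover $A_1\ge c$ there, since
$B(x,h/2)$ contains a ball of radius $h/4$ centered in $\cL$. The claim
now follows from
\[
Q_h[m]g(x)=g(x)+h\frac{A_3}{A_1},\qquad
\nabla Q_h[m]g(x)=\frac{A_4}{A_1}-\frac{A_2A_3}{A_1^2}. \qedhere
\]
\end{proof}

The next lemma controls the density estimate. Given $\hf=K_b*\Pn$, put
\[
w=\hf-f,\qquad w_0=\hf-K_b*f,\qquad
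\xi(z)=|w(z)|+b\sup_{B(z,b)}|\nabla w|,
\]
\begin{equation}\label{eq:Xi}
\Xi=h^{1-d}\sup_x\Big\{\int_{S\cap B(x,h)}\xi^2\,d\sigma_f+
\int_{(\cL+B)\cap B(x,h)}w^2\Big\}.
\end{equation}

\begin{lem}\label{lem:kde}
Let $n^{-1/(s+d+1)}\le b\le c$.

\noindent 1. On an event $\Omega$ of probability at least $1-C/n$,
\[
\|w\|_\infty+b\|\nabla w\|_\infty\le C\Big(b^s+\sqrt{\log n/(nb^d)}\Big).
\]
In particular, on $\Omega$, $\hf$ is admissible and $2M\|w\|_\infty\le b$.

\noindent 2. If $d\ge2$ and $h\ge b\vee\beta$, then
$\E\,\Xi\le C\big(b^{2s}+(nb^d)^{-1}+\lambda/(nh^{d-1}b)\big)$.
\end{lem}

\begin{proof}
By Taylor's formula, $K_b*f-f$ is bounded by $Cb^s$ and its gradient by
$Cb^{s-1}$. So we may replace $w$ by $w_0$. For a multi-index $\iota$,
put $Y_\iota=b^{|\iota|}\partial^\iota w_0
=(\partial^\iota K)_b*(\Pn-\mu)$.

1. For $|\iota|\le1$ the function $Y_\iota$ is $Cn$-Lipschitz, so it
suffices to bound it on $n^{-2}\mathbb Z^d$. The numbers
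$p_z=\mu(B(z,b))$ have sum at most $Cn^{2d}$ over this grid. At most
$Cn^{4d+4}$ points have $p_z\ge n^{-2d-4}$, and Bernstein's inequality
with a union bound handles them. Over the other points,
$\sum(np_z)^2\le Cn^{-2}$. Outside an event of that probability, each of
their balls contains at most one observation, and then
$|Y_\iota(z)|\le C/(nb^d)$. The last assertion follows from
$nb^{d+2}\ge n^{(s-1)/(s+d+1)}$.

2. Sobolev's inequality, rescaled, gives
$\xi(z)^2\le Cb^{-d}\sum_{|\iota|\le d+1}\int_{B(z,2b)}Y_\iota^2$. By
Fubini's theorem,
\[
\int_{S\cap B(x,h)}\xi^2d\sigma_f\le\frac Cb\sum_{|\iota|\le d+1}
\int_{(S+2bB)\cap B(x,3h)}Y_\iota^2 .
\]
For a set $A$ of volume $|A|$, we have
$\E\|Y_\iota\|_{L^2(A)}^2\le C|A|/(nb^d)$. This norm is the supremum of
$\Pn-\mu$ over the functions
$y\mapsto\int_A\phi(z)(\partial^\iota K)_b(z-y)dz$ with
$\|\phi\|_{L^2}\le1$. These are bounded by $Cb^{-d/2}$ and, by Young's
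inequality, have second moment at most $C$. Since $\lambda\le Cnb^d$,
Lemma~\ref{lem:max} gives, for any $Ch^{-d}$ sets $A$ of volume at most
$V$,
\[
\E\max_A\|Y_\iota\|^2_{L^2(A)}\le C\big(V/(nb^d)+\lambda/n\big).
\]
Every ball $B(x,3h)$ which matters lies in one of $Ch^{-d}$ fixed balls
of radius $4h$. Apply the last bound to their intersections with $S+2bB$,
with $V=Cbh^{d-1}$, and to the balls themselves, with $V=Ch^d$.
\end{proof}

The following bound is uniform in the level set. This is what allows the
algorithm to use the same sample twice.

\begin{lem}\label{lem:samp}
If $nh^d\ge\log^3n$, then
\[
\E\sup_{u\ \mathrm{admissible}}\|\one_{\cL_u}(\Pn-\mu)\|_h
\le C\big(n^{-1/d}+n^{-1/2}\log n\big).
\]
\end{lem}

\begin{proof}
Put $Z=\Pn-\mu$, and let $J\le C\log n$ be the last index with
$a_J\ge n^{-1/d}$. Only the $Ch^{-d}$ $0$-cubes $D$ which meet $\cL+B$
matter. Given $D$ and $u$, let $\mathcal B_j$ be the family of $j$-cubes
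in $D$ which meet $S_u$, and let $G_j$ be the union of those contained in
$\{u>t\}$. For $j\ge1$, let $\mathcal A_j$ be the family of children of
the cubes of $\mathcal B_{j-1}$. It has at most $C2^{j(d-1)}$ members,
and it contains $\mathcal B_j$ and the cubes of $G_j\setminus G_{j-1}$.
By choosing $D,\mathcal B_0,\mathcal B_1,\dots$ in turn, we see that the
number of possible families $\mathcal A_j$, $j\le J$, has logarithm at
most $C(\log n+2^{j(d-1)})$.

Let $V_j'$ be the maximum of $\sum_{A\in\mathcal A_j}|Z(A)|$ over these
families, with $V_0'=0$. Let $V_j$ be the maximum over $D$ of the same
sum taken over all $j$-cubes in $D$. For $\psi\in\Psi_h$,
\[
\psi\one_{\cL_u\cap D}=\sum_{j=0}^J(\psi_j-\psi_{j-1})\one_{G_j}
+\sum_{j=1}^J\psi_{j-1}\one_{G_j\setminus G_{j-1}}+r,
\]
where $|r|\le\bar r:=Ca_J\one_D+h\sum_{A\in\mathcal B_J}\one_A$. As
$|Z(r)|\le2\mu(\bar r)+|Z(\bar r)|$, it follows that
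\[
\|\one_{\cL_u}Z\|_h\le Ca_J+Ch^{-d}\sum_{j=0}^J(a_jV_j+hV_j').
\]
A sum of $|Z(A)|$ over $N$ cubes of side $a$ has mean at most
$CN\sqrt{a^d/n}$. It is the supremum of $Z$ over the functions
$\sum\pm\one_A$, which are bounded by $1$ and have second moment at most
$CNa^d$. Using $na_j^d\ge1$, we get from Lemma~\ref{lem:max}
\[
h^{-d}\,\E(a_jV_j+hV'_j)\le C\bigg(\frac{a_j}{(na_j^d)^{1/2}}
+\sqrt{\frac{a_jh\log n}{nh^d}}+\frac{h\log n}{nh^d}\bigg).
\]
The first terms add up to at most $C(n^{-1/d}+n^{-1/2}\log n)$. Since
$nh^d\ge\log^3n$, the others add up to at most $Ch\sqrt{\log n/(nh^d)}$.
This is at most $C\sqrt{\log n/n}$ if $d\le2$, and at most
$Ch(nh^d)^{-1/3}\le Cn^{-1/d}$ if $d\ge3$.
\end{proof}

It remains to bound the noise of the density estimate along the boundary.

\begin{lem}\label{lem:noise}
Let $d\ge2$ and $h\ge b\vee\beta$. Let $\Sigma$ equal $1$ if $d=2$,
$1+\log(h/b)$ if $d=3$, and $(h/b)^{d-3}$ if $d\ge4$. Then
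\[
\E\|w_0\tau_f\|_h\le C\bigg(\sqrt{\frac{\Sigma+\lambda}{nh^{d-1}b}}
+\frac\lambda{nh^{d-1}b}\bigg).
\]
\end{lem}

\begin{proof}
If $\psi\in\Psi_h$ does not vanish on $S$, it is supported in one of
$Ch^{-d}$ fixed balls of radius $2h$. By the partition of unity of
Lemma~\ref{lem:geo}, it suffices to consider $C$-Lipschitz functions
$\psi$ supported in one such ball and in one cylinder. In the coordinates
of the cylinder,
\[
\int\psi w_0\,d\tau_f=\int_D\widetilde\psi(y')F(y')\,dy'.
\]
Here $D\subset\R^{d-1}$ is a cube of side $4h$, and $\widetilde\psi$ and
$F$ are the values of $\psi$ and $tw_0/\partial_df$ at
$(y',\gamma_f(y'))$, extended by zero.

Let $\widetilde\psi^{\,l}$ and $F^l$, $l\in\mathbb Z^{d-1}$, be the
coefficients in the orthonormal Fourier basis of $L^2(D)$. As
$\widetilde\psi$ is $C$-Lipschitz and vanishes on $\partial D$,
$\sum_l(1+|l|)^2|\widetilde\psi^{\,l}|^2\le Ch^{d+1}$. By
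\eqref{eq:var}, $\E|F^l|^2\le C/(nb)$. By Parseval's identity,
$\sum_l\E|F^l|^2\le Ch^{d-1}/(nb^d)$. Use the former bound for
$|l|\le h/b$ and the latter for $|l|>h/b$. The Cauchy--Schwarz
inequality gives
\[
\E\sup_\psi\Big|\int\psi w_0\,d\tau_f\Big|
\le C\Big(h^{d+1}\sum_l\frac{\E|F^l|^2}{(1+|l|)^2}\Big)^{1/2}
\le C\Big(\frac{h^{d+1}\Sigma}{nb}\Big)^{1/2}.
\]
Finally $\int\psi w_0\,d\tau_f=(\Pn-\mu)(I_b\psi)$, where $I_b\psi$ is
bounded by $Ch/b$ and has second moment at most $Ch^{d+1}/b$.
Lemma~\ref{lem:max} handles the maximum over balls and cylinders.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{theo:alg}}
\label{sub:alg}

We have $b\ge n^{-1/(2s+1)}\vee n^{-1/(sd)}$. Since $s\ge2$, we have
$2s+1\ge s+d+1$ if $d\le2$, and $sd\ge s+d+1$ if $d\ge3$. Hence
\begin{equation}\label{eq:b}
nb^{s+d+1}\ge1,
\end{equation}
and Lemma~\ref{lem:kde} applies. By Lemma~\ref{lem:transfer}, and because
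$1/n\le\rho$, it suffices to prove $\E\,\one_\Omega\|\nu_n-\nu\|_h\le Cb^s$.
Write
\[
\nu_n-\nu=\one_{\cL_n}(\Pn-\mu)+m,\qquad m=f(\one_{\cL_n}-\one_\cL).
\]
The first term contributes at most $Cb^s$, by Lemma~\ref{lem:samp} and
\eqref{eq:rho}. For $m$ we distinguish three cases.

If $d=1$, then $S$ has at most $C$ points. On $\Omega$,
Lemma~\ref{lem:geo} gives $\|m\|_h\le C\sum_{z\in S}|w(z)|$. The mean of
this sum is at most $C(b^s+(nb)^{-1/2})\le Cb^s$.

If $d\ge2$ and $h\le b\vee\beta$, then $b\ge c\beta$ by \eqref{eq:rho}.
So $\|w\|_\infty\le Cb^s$ on $\Omega$, and \eqref{eq:crude} concludes.

Suppose now that $d\ge2$ and $h>b\vee\beta$. Then
\begin{equation}\label{eq:lam}
\lambda/(nh^{d-1}b)=\rho^{2+1/s}/b\le b^{2s}.
\end{equation}
On $\Omega$, Lemma~\ref{lem:lin} and the bias bound give
$\|m\|_h\le Cb^s+\|w_0\tau_f\|_h+C\Xi/b$. By Lemma~\ref{lem:kde},
\eqref{eq:b} and \eqref{eq:lam},
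\[
\E\,\Xi/b\le C\big(b^{2s-1}+(nb^{d+1})^{-1}\big)\le Cb^s .
\]
In view of Lemma~\ref{lem:noise}, it remains to check that
$\Sigma/(nh^{d-1}b)\le Cb^{2s}$. If $d=2$, or if $d=3$ and
$h\le n^{-1/24}$, then $\Sigma\le C\lambda$ and \eqref{eq:lam} applies.
If $d=3$ and $h>n^{-1/24}$, then $b^s\ge n^{-1/3}$ gives
$nh^2b^{2s+1}\ge n^{1/12}\ge c\Sigma$. If $d\ge4$, then $sd\ge2s+d$, so
$b\ge\alpha$ and $\Sigma/(nh^{d-1}b)\le(nb^d)^{-1}\le b^{2s}$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{theo:minimax}}
\label{sub:minimax}

Let $d=1$. The claim is trivial if $h\le\rho$, and otherwise it follows
from Paragraph~\ref{sub:alg}. If $d\ge2$ and $h\le\beta$, then on
$\Omega$ we have $\|\nu_n^*-\nu\|_h\le C\|w\|_\infty\le C\beta^s\le C\rho$
by \eqref{eq:crude}, and Lemma~\ref{lem:transfer} concludes.

Let now $d\ge2$ and $h>\beta$. Let $\Omega$ and $\Xi$ refer to
$\hf=K_\alpha*\Pn'$; halving the sample only changes constants. We must
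show that
\begin{equation}\label{eq:goal}
\E\,\one_\Omega\|\nu_n^*-\nu\|_h\le C(\rho+\alpha^{s+1}/h).
\end{equation}
On $\Omega$, write $\nu=\hf\one_{\cL_n}+\Gamma+r$, where
\[
\Gamma=(f-\hf)(\one_{\cL_n}+\tau_{\hf}),\qquad
r=f(\one_\cL-\one_{\cL_n})-(f-\hf)\tau_{\hf}.
\]
Let $J$ be the last index with $a_J\ge\alpha$. By \eqref{eq:nustar},
\[
(\nu_n^*-\nu)(\psi)=\sum_{j=0}^J(\Gamma_j-\Gamma)(\psi_j-\psi_{j-1})
-\Gamma(\psi-\psi_J)-r(\psi).
\]
Let $V_j$ be the maximum, over the $0$-cubes $D$ meeting $\cL+B$, of the
sum of $|(\Gamma_j-\Gamma)(A)|$ over the $j$-cubes $A\subset D$. The two
statements of Lemma~\ref{lem:lin} yield
\begin{equation}\label{eq:three}
\|\nu_n^*-\nu\|_h\le C\Big(h^{-d}\sum_{j=0}^Ja_jV_j
+\frac\alpha h\,\Xi^{1/2}+\frac\Xi\alpha\Big).
\end{equation}

\paragraph{The last two terms.}
By Lemma~\ref{lem:kde}, $\E\,\Xi\le C(\alpha^{2s}+\rho^{2+1/s}/\alpha)$.
So their mean is at most a constant times
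\[
\frac{\alpha^{s+1}}h+\rho\,\frac{(\alpha\rho^{1/s})^{1/2}}h
+\alpha^{2s-1}+\rho\,\frac{\rho^{1+1/s}}{\alpha^2}.
\]
This is of the order required in \eqref{eq:goal}, because
$\alpha\vee\rho^{1/s}\le Ch$, $2s-1\ge s+1$, and
$\rho^{1+1/s}\le C\beta^{s+1}\le C\alpha^2$.

\paragraph{The multiscale term.}
Condition on the first half of the sample, and let $\E''$ be the
conditional expectation. The bias
$\E''\Gamma_j-\Gamma=(K_{b_j}*f-f)\tau_{\hf}$ has total variation at most
$Cb_j^sh^{d-1}$ on $D$. With $u=\hf$ in \eqref{eq:var},
\[
(\Gamma_j-\E''\Gamma_j)(\theta)
=(\Pn''-\mu)(\theta\one_{\cL_n}+I_{b_j}\theta).
\]
Take $\theta=\one_A$ for a $j$-cube $A\subset D$. The variance is at most
$Ca_j^{d-1}/(nb_j)$ for the $C(h/a_j)^{d-1}$ cubes which meet $S_{\hf}$,
and at most $Ca_j^d/n$ for the others. For
$\theta=\sum_{A\subset D}\pm\one_A$, the integrand is bounded by $C/b_j$
and has second moment at most $Ch^{d-1}/b_j$. By Lemma~\ref{lem:max},
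\[
\frac{\E''V_j}{h^{d-1}}\le C\bigg(b_j^s+\frac1{(na_j^{d-1}b_j)^{1/2}}
+\frac1{(na_j^d)^{1/2}}+\sqrt{\frac\lambda{nh^{d-1}b_j}}
+\frac\lambda{nh^{d-1}b_j}\bigg)\le Cb_j^s .
\]
The last step is the definition of $b_j$. For the third term it also uses
$(na_j^{d-1})^{-1/(2s+1)}\le\alpha\le a_j$. Now, for every $a>0$,
\begin{equation}\label{eq:p}
(na^{d-1})^{-s/(2s+1)}=\alpha^s(\alpha/a)^p,\qquad p=\frac{s(d-1)}{2s+1}.
\end{equation}
So the first term of \eqref{eq:three} has mean at most
\[
C\sum_{j=0}^J\frac{a_j}h\Big(\rho+\alpha^s(\alpha/a_j)^p\Big).
\]
If $d\le3$, then $p<1$ and the sum is of the order of its first term,
which is at most $C\rho$. If $d\ge4$, then $p>1$ and the sum is at most
$C(\rho+\alpha^{s+1}/h)$. This proves \eqref{eq:goal}. \qed

\section{Proof of the lower bounds}\label{sec:lower}

Let $x\in S$ and $\mathbf n=\nabla f(x)/|\nabla f(x)|$. By
Lemma~\ref{lem:geo}, there is a constant $h_0$ such that the segment
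$[x,x+2h_0\mathbf n]$ lies in $\cL$. Put
$\Lambda_x(u)=u(x)-u(x+2h\mathbf n)$ if $h\le h_0$, and
$\Lambda_x(u)=u(x)$ otherwise. In both cases,
\begin{equation}\label{eq:Lambda}
|\Lambda_x(u)|\le Ch\|u\|_{W(\cL)},\qquad
\Lambda_x(Q_hg)=Q_hg(x)\ \text{ if $g=0$ outside $B(x,h/2)$.}
\end{equation}

\subsection{Perturbations of a flat boundary}

Choose a smooth, compactly supported density $f_0$ with regular value
$t$, such that $f_0(y)=t+y_d$ on $B(0,8\kappa)$, where
$0<8\kappa\le1\wedge(t/2)$. To build it, take a small smooth convex body
with a flat face. Let $f_0$ be $t$ plus the signed distance near its
boundary, larger than $t$ inside and smaller outside. Then complete the
mass by a distant bump of height less than $t/2$. Let
$F=\{y_d=0\}\cap B(0,4\kappa)$, and write $y=(y',y_d)$.

Let $\chi:\R^{d-1}\to[0,1]$ be smooth, equal to $1$ for $|y'|\le1/2$ and
to $0$ for $|y'|\ge1$; if $d=1$, let $\chi=1$. Let $\zeta$ be smooth and
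supported in $[-1,1]$, with $\int\zeta=0$, $\zeta=1$ on $[-1/2,1/2]$, and
$\zeta\ge0$ on $[0,1]$. For $z\in F$, put
\[
\phi_z(y)=\delta\,\chi\Big(\frac{y'-z'}a\Big)\zeta\Big(\frac{y_d}b\Big),
\qquad 0<b\le a\le\kappa/4,\quad 0<\delta\le c_1b^s,
\]
where $c_1$ is a small constant. Our hypotheses are sums of $f_0$ and of
functions $\phi_z$ with disjoint balls $B(z,2a)$. Such a perturbation has
integral zero and H\"older norm of order $s$ at most $Cc_1$. So all
hypotheses lie in $\cF$ when $M\ge M_0$ and $c_1$ is small.

Since $\delta\|\zeta\|_\infty<b/2$, adding $\phi_z$ moves the boundary to
$y_d=-\delta\chi((y'-z')/a)$, and the negative part of $\phi_z$ stays
outside the level set. Hence it adds to $\nu$ a \emph{nonnegative}
measure $m_z$, carried by $B(z,2a)$. The density of $m_z$ is at least $t$
on $\{|y'-z'|\le a/2,\ -\delta\le y_d<0\}$, and at most $C\delta$ on
$\{y_d\ge0\}$.

Every hypothesis has a level set containing that of $f_0$. So
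\eqref{eq:Lambda} holds for all of them, with the functionals
$\Lambda_x$, $x\in F$, of $f_0$. The pseudo-distance
\[
\mathsf d(T,T')=\sup\big\{|\Lambda_x(Tg-T'g)|:\ x\in F,\
\|g\|_{W(\R^d)}\le1\big\}
\]
does not depend on the hypothesis $f$, and
\begin{equation}\label{eq:d}
\mathsf d(T,Q_h)\le Ch\|T-Q_h\|_f .
\end{equation}

Put $r=\kappa h$. For $x\in F$, fix a smooth $1$-Lipschitz function
$\psi^\circ\ge0$, supported in $B(x,r)\cap\{y_d\ge r/2\}$, with
$\int\psi^\circ\ge ch^{d+1}$. It serves to remove the normalization of the
operator.

\begin{lem}\label{lem:sep}
Let $\nu,\nu'$ correspond to two hypotheses, and let
$\mathsf d=\mathsf d(Q_h[\nu],Q_h[\nu'])$. For every smooth $1$-Lipschitz
function $\psi$ supported in $B(x,r)$,
\[
|(\nu-\nu')(\psi)|\le Ch^d\,\mathsf d+C|(\nu-\nu')(\psi^\circ)| .
\]
\end{lem}

\begin{proof}
The function $g=\psi/k_x$, extended by zero, has $\|g\|_{W(\R^d)}\le C$.
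With $q=\nu(k_x)/\nu'(k_x)$, \eqref{eq:Lambda} gives
$|\nu(\psi)-q\nu'(\psi)|\le Ch^d\mathsf d$. The same holds for
$\psi^\circ$, whence
$|1-q|h^{d+1}\le Ch^d\mathsf d+C|(\nu-\nu')(\psi^\circ)|$. We conclude
with $|\nu'(\psi)|\le Ch^{d+1}$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{theo:minimax}}

\paragraph{One wide perturbation at an unknown place.}
Take $a=\kappa\bar h/4$, $b=a\wedge\rho^{1/s}$ and
$\delta=c_1(b^s\wedge h)$. By \eqref{eq:rho}, $b^s\asymp\rho$. Let
$z_1,\dots,z_N$ be a maximal $2\kappa\bar h$-separated subset of $F$, so
that $\log(N+1)\ge c\lambda$. Consider $f_0$ and $f_i=f_0+\phi_{z_i}$.
The Kullback divergence of the law of the sample under $f_i$ from its law
under $f_0$ is at most
\[
n\int\phi_{z_i}^2/f_0\le Cn\delta^2a^{d-1}b\le Cc_1^2\lambda .
\]

For $i\ge1$ and $j\ne i$, the measures $\nu$ of $f_i$ and $f_j$ differ on
$B(z_i,r)$ by $m_{z_i}$. Apply Lemma~\ref{lem:sep} at $x=z_i$, with
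$\psi\ge0$ and $\psi\ge r/4$ on $B(z_i,r/2)$. Then
$m_{z_i}(\psi)\ge ch^d\delta$. If $h>\beta$, then $2a=r/2$ and
$m_{z_i}(\psi^\circ)=0$. Otherwise
$m_{z_i}(\psi^\circ)\le C\beta h^d\delta$, which is negligible for
$n\ge n_0$. So the $N+1$ operators are $c\delta$-separated for
$\mathsf d$. For $c_1$ small, Lemma~\ref{lem:fano} and \eqref{eq:d} give
\begin{equation}\label{eq:low1}
\inf_T\sup_{f\in\cF}R(T,f)\ge c\,(1\wedge\rho/h).
\end{equation}
If $d\le3$ or $h\le\beta$, then $\alpha^{s+1}/\bar h\le C\rho$ by
\eqref{eq:p} or \eqref{eq:rho}, and the proof is complete.

\paragraph{Many narrow perturbations.}
Let $d\ge4$ and $h>\beta$. Take $a=b=\alpha$ and $\delta=c_1\alpha^s$.
Since $h/\alpha\ge(\log n)^{1/(2s+d)}$, there are
$N\ge8\vee c(h/\alpha)^{d-1}$ points $z_i\in F$ with disjoint balls
$B(z_i,4\alpha)\subset B(0,r/2)$. By the Varshamov--Gilbert bound
\citep[Lemma~2.9]{tsybakov}, there are at least $2^{N/8}+1$ words
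$\omega\in\{0,1\}^N$, including $0$, any two of which differ in at least
$N/8$ places. Consider the densities $f_0+\sum_i\omega_i\phi_{z_i}$. The
Kullback divergences are at most $CnN\delta^2\alpha^d=Cc_1^2N$.

Let $\psi^{(i)}\ge0$ be smooth, $1$-Lipschitz, supported in
$B(z_i,4\alpha)$, and at least $\alpha$ on $B(z_i,2\alpha)$. For two
distinct words, with measures $\nu$ and $\nu'$, take
$\psi=\sum_i(\omega_i-\omega_i')\psi^{(i)}$ and $x=0$. Then
$(\nu-\nu')(\psi^\circ)=0$, and
\[
(\nu-\nu')(\psi)\ge cN\alpha^d\delta\ge ch^{d-1}\alpha\delta .
\]
By Lemma~\ref{lem:sep}, the operators are $c\alpha\delta/h$-separated.
Lemma~\ref{lem:fano} and \eqref{eq:d} give the lower bound
$c(1\wedge\alpha^{s+1}/h^2)$. With \eqref{eq:low1}, this proves the
theorem. \qed

\subsection{Proof of the lower bound in Theorem~\ref{theo:alg}}

By \eqref{eq:low1}, only the term $n^{-1/d}/h$ remains. Fix $f\in\cF$ and
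$x\in S$. With probability at least $1/2$, the ball $B(x,h)$ contains at
most $Cnh^d$ observations. Let $a=c_2n^{-1/d}\le h/6$, with $c_2$ small.
Mollify at scale $a$ the indicator of the complement of
$\bigcup_iB(X_i,2a)$, and multiply it by $a$ and by a cutoff of scale
$h$. This gives $g\ge0$, supported in $B(x,h/2)$, such that
\[
\|g\|_{W(\R^d)}\le C,\qquad g(X_i)=0\ \text{ for all }i,\qquad
g=a\ \text{ on }B(x,h/4)\setminus\textstyle\bigcup_iB(X_i,3a).
\]
On the event above, the removed part of $B(x,h/4)$ has volume at most
$Cc_2^dh^d$, whereas $|\cL\cap B(x,h/4)|\ge ch^d$. So $Q_hg(x)\ge ca$.
But $Tg=T(-g)$, and the same holds after rescaling $g$ to norm one. Hence
\eqref{eq:Lambda} gives $\|T-Q_h\|_f\ge ca/h$. \qed

\section{Proof of Proposition~\ref{pro:as}}\label{sec:as}

Write $h=h_n$. Fix $j$, and put $q=2^{-j}$ and $a=a_j\asymp qh$. By
Bernstein's inequality, each $j$-cube $A$ satisfies
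$|(\Pn-\mu)(A)|\le qa^d$ outside an event of probability
$2\exp(-cq^2na^d)$. By the Borel--Cantelli lemma, this holds almost
surely, for large $n$, for all the $Ca^{-d}$ cubes meeting $\cL+B$. For
large $n$ we also have $M\varepsilon_n\le a$.

Let $\psi\in\Psi_h$. At most $Cq^{1-d}$ cubes meet both its support and
$S+M\varepsilon_nB$. Each contributes at most $Cha^d$ to
$|(\nu_n-\nu)(\psi)|$. On any other cube of the support, $\one_{\cL_n}$
and $\one_\cL$ are the same constant, and the contribution is at most
$C(a+qh)a^d$. Therefore $\|\nu_n-\nu\|_h\le Cqh$ for large $n$. As $j$ is
arbitrary, $\|\nu_n-\nu\|_h/h\to0$ almost surely, and
Lemma~\ref{lem:transfer} gives the first claim.

Let now $\|g\|_{W(\cL)}\le1$ and $G=g\circ\varphi_n^{-1}$. By
Lemma~\ref{lem:geo}, $g$ is $C$-Lipschitz, and the Lipschitz constant of
$\varphi_n-\mathrm{id}$ tends to zero. So $G$ has a $C$-Lipschitz
extension to $\R^d$, and $\sup_\cL|G-g|=O(\varepsilon_n)$. For large $n$,
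the segments $[x,\varphi_n(x)]$, $x\in\cL$, lie in $U=\cL+(h/4)B$. We have
\[
\widehat Q_{n,h}g-Q_hg=[(Q_{n,h}-Q_h)G]\circ\varphi_n
+[Q_h(G-g)]\circ\varphi_n+[(Q_hg)\circ\varphi_n-Q_hg].
\]
The first term tends to zero in $W(\cL)$, uniformly in $g$, by
Lemma~\ref{lem:transfer}. Differentiating the quotient as in that lemma,
we find that $\|Q_hu\|_{W(U)}\le C\sup_\cL|u|/h$ for bounded $u$, and that
$|\nabla Q_hg|\le C$ and $\|\nabla^2Q_hg\|\le C/h$ on $U$. So the other
two terms have norm $O(\varepsilon_n/h+\sup_\cL\|D\varphi_n-I\|)$, which
tends to zero. \qed

\begin{thebibliography}{99}\small

\bibitem[Bousquet(2002)]{bousquet} O.~Bousquet. A Bennett concentration
inequality and its application to suprema of empirical processes.
\emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

\bibitem[Calder et~al.(2022)]{cgl} J.~Calder, N.~Garc\'ia Trillos and
M.~Lewicka. Lipschitz regularity of graph Laplacians on random data
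clouds. \emph{SIAM J. Math. Anal.}, 54, 2022.

\bibitem[Chen and Gao(2026)]{cg} X.~Chen and W.~Y. Gao. Thin sets are not
equally thin: minimax learning of submanifold integrals.
arXiv:2507.12673, version of March 2026.

\bibitem[Divol(2026)]{divol} V.~Divol. Spectral stability of empirical
metric-measure Laplacians. arXiv:2608.23150, 2026.

\bibitem[Dudley(1969)]{dudley} R.~M. Dudley. The speed of mean
Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40:40--50,
1969.

\bibitem[Garc\'ia Trillos et~al.(2025)]{glv} N.~Garc\'ia Trillos, C.~Li
and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of
weighted Laplace--Beltrami operators on manifolds. Preprint, 2025.

\bibitem[Hartigan(1975)]{hartigan} J.~A. Hartigan. \emph{Clustering
Algorithms}. Wiley, 1975.

\bibitem[Hofmeyr(2020)]{hofmeyr} D.~P. Hofmeyr. Connecting spectral
clustering to maximum margins and level sets. \emph{J. Mach. Learn.
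Res.}, 21:1--35, 2020.

\bibitem[Niles-Weed and Berthet(2022)]{nwb} J.~Niles-Weed and Q.~Berthet.
Minimax estimation of smooth densities in Wasserstein distance.
\emph{Ann. Statist.}, 50:1519--1540, 2022.

\bibitem[Pelletier and Pudlo(2011)]{pp} B.~Pelletier and P.~Pudlo.
Operator norm convergence of spectral clustering on level sets.
\emph{J. Mach. Learn. Res.}, 12:385--416, 2011. arXiv:1002.2313.

\bibitem[Qiao(2021)]{qiao} W.~Qiao. Nonparametric estimation of surface
integrals on level sets. \emph{Bernoulli}, 27, 2021.

\bibitem[Rosasco et~al.(2010)]{rbd} L.~Rosasco, M.~Belkin and E.~De Vito.
On learning with integral operators. \emph{J. Mach. Learn. Res.},
11:905--934, 2010.

\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to
Nonparametric Estimation}. Springer, 2009.

\bibitem[von Luxburg et~al.(2008)]{vlbb} U.~von Luxburg, M.~Belkin and
O.~Bousquet. Consistency of spectral clustering. \emph{Ann. Statist.},
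36:555--586, 2008.

\end{thebibliography}

\appendix

\section{Geometry of perturbed level sets}

\begin{lem}\label{lem:geo}
There are constants $\eta,r_0>0$ such that the following holds for all
$f\in\cF$ and all $u$ with $\|u-f\|_{W(\R^d)}\le\eta$.

\noindent 1. If $|f(y)-t|\le1/M$, then $\mathrm{dist}(y,S)\le M|f(y)-t|$.
In particular, $S_u$ and $\cL_u\triangle\cL$ lie within distance
$M\|u-f\|_\infty\le1$ of $S$.

\noindent 2. For $z\in S$, take orthonormal coordinates centered at $z$,
with last axis along $\nabla f(z)$. In the cylinder
$\{|y'|<r_0,\ |y_d|<r_0\}$, we have $\partial_du\ge1/(2M)$, and $\cL_u$ is
given by $y_d\ge\gamma_u(y')$. The function $\gamma_u$ is $C^1$, with
$|\gamma_u|\le r_0/2$ and $|\nabla\gamma_u|\le1/4$.

\noindent 3. For $a\le1$, the set $\cL+B$ is covered by $Ca^{-d}$ balls of
radius $a$. There is a partition of unity on $S+M\eta B$ made of at most
$C$ functions, each $C$-Lipschitz and compactly supported in one cylinder.

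\noindent 4. For $a\le r\le1$ and every $x$, the set $S_u\cap B(x,r)$ is
covered by $C(r/a)^{d-1}$ balls of radius $a$, and has surface measure at
most $Cr^{d-1}$. For all $a>0$, $|(S+aB)\cap B(x,r)|\le Car^{d-1}$. If
$x\in\cL$, then $|\cL\cap B(x,r)|\ge cr^d$. Every $g\in W(\cL)$ is
$C\|g\|_{W(\cL)}$-Lipschitz.
\end{lem}

\begin{proof}
For 1, follow the flow of $\pm\nabla f/|\nabla f|$ from $y$. Along it, $f$
approaches $t$ at speed at least $1/M$.

For 2, recall that $\nabla f$ is $C$-Lipschitz. Choose $r_0\le1$ so that
$|\nabla f-\nabla f(z)|\le1/(16M)$ on the cylinder, and let
$\eta=r_0/(16M)$. Then $|\nabla u-\nabla f(z)|\le1/(8M)$ there, and
$|u(y',0)-t|\le r_0/(4M)$. Monotonicity in $y_d$ and the implicit function
theorem give $\gamma_u$.

For 3, note that $f\ge t/2$ on a ball of radius $c$ around each point of
$\cL$. As $\int f=1$, a $2c$-separated subset of $\cL$ has at most $C$
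points. This gives the covering, and hence an $(r_0/8)$-net of $S$ with at
most $C$ points. Cutoff functions around these points give the partition
of unity.

By 1--3, $S_u$ lies in at most $C$ graphs with Lipschitz constant $1/4$,
and $\cL$ is an epigraph near each point of $S$. This gives the covering
and volume bounds in 4. It also shows that points $x,y\in\cL$ with
$|x-y|\le c$ are joined in $\cL$ by a path of length at most $C|x-y|$. For
more distant points, use the bound on $|g|$.
\end{proof}

\begin{lem}\label{lem:lin}
Let $\hf$ be admissible, $w=\hf-f$, and $2M\|w\|_\infty\le b\le h$. Define
$\Xi$ by \eqref{eq:Xi}.

\noindent 1. If $(u,v)$ is $(f,\hf)$ or $(\hf,f)$, then
$\|f(\one_{\cL_v}-\one_{\cL_u})-(v-u)\tau_u\|_h\le C\Xi/b$.

\noindent 2. The measure $|w|(\one_{\cL_{\hf}}+\tau_{\hf})$ gives mass at
most $Ch^{d-1}\Xi^{1/2}$ to every ball of radius $h$.
\end{lem}

\begin{proof}
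1. By the partition of unity, it suffices to consider a $C$-Lipschitz
function $\psi$ with $|\psi|\le h$, supported in one cylinder and in a
ball $B(x,h)$. Given $y'$, put
\[
p=(y',\gamma_u(y')),\qquad z=(y',\gamma_f(y')),\qquad
\ell=\gamma_u(y')-\gamma_v(y').
\]
The measure in the statement, applied to $\psi$, is the integral over $y'$
of
\begin{equation}\label{eq:fiber}
\int_{\gamma_v(y')}^{\gamma_u(y')}\psi f\,dy_d
-t\psi(p)\frac{(v-u)(p)}{\partial_du(p)} .
\end{equation}
Since $\partial_d\hf\ge1/(2M)$, we have $|\ell|\le2M|w(z)|\le b$. The
segment of integration has $z$ as an endpoint, so it lies in $B(z,b)$, and
the first term equals $t\psi(p)\ell+O(\ell^2)$. By the mean value theorem,
$(v-u)(p)=v(p)-t=\ell\,\partial_dv(\bar p)$ for a point $\bar p$ of the
segment. As one of $u,v$ is $f$,
\[
|\partial_dv(\bar p)-\partial_du(p)|\le C|\ell|+\sup_{B(z,b)}|\nabla w| .
\]
Hence \eqref{eq:fiber} is at most
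$C(\ell^2+h|\ell|\xi(z)/b)\le C(h/b)\xi(z)^2$ in absolute value. It
vanishes unless $z\in B(x,2h)$. Integration over $y'$ gives the bound
$Ch^d\Xi/b$.

2. With $u=\hf$ we have $|w(p)|\le\xi(z)$. So the surface part of the mass
of $B(x,h)$ is at most $C\int_{S\cap B(x,2h)}\xi\,d\sigma_f$. Apply the
Cauchy--Schwarz inequality to this integral and to the volume part.
\end{proof}

\section{Two standard inequalities}

\begin{lem}\label{lem:max}
For $i=1,\dots,N$, let $Y_i=\sup_{\phi\in\mathcal G_i}|(\Pn-\mu)(\phi)|$.
Suppose that each class $\mathcal G_i$ is separable for the supremum norm,
and that its members satisfy $|\phi|\le H$ and $\mu(\phi^2)\le v$. Then,
with a universal constant $C$,
\[
\big(\E\max_iY_i^2\big)^{1/2}\le C\Big(\max_i\E Y_i
+\sqrt{\frac{v\log(2N)}n}+\frac{H\log(2N)}n\Big).
\]
\end{lem}

\begin{proof}
Talagrand's inequality, in the form of \citet{bousquet}, gives
\[
P\big(Y_i>2\E Y_i+C\sqrt{vx/n}+CHx/n\big)\le e^{-x},\qquad x>0.
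\]
Take a union bound and integrate.
\end{proof}

The last lemma follows from \citet{tsybakov}, Theorem~2.2 for $N=1$ and
Theorem~2.5 for $N\ge2$.

\begin{lem}\label{lem:fano}
Let $P_0,\dots,P_N$, $N\ge1$, be probability measures with
$\mathrm{KL}(P_i,P_0)\le\frac1{16}\log(N+1)$ for all $i$. Let
$\vartheta_0,\dots,\vartheta_N$ be $2\delta$-separated for a
pseudo-distance $\mathsf d$. Then every estimator $T$ satisfies
$\max_iP_i(\mathsf d(T,\vartheta_i)\ge\delta)\ge c$, for a universal
constant $c>0$.
\end{lem}

\end{document}
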